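\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite,enumerate}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Anchored Sensitivity-Assisted ADMM:\\ A Whole Run Costs Each Worker One Local Interior-Point Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the total cost of the subproblems in the alternating direction method of multipliers (ADMM). Sensitivity-assisted ADMM replaces each subproblem by a tangential predictor. Its existing analysis needs regular subproblems, reaches only a neighborhood of a solution, and does not count the corrector steps. We remove these restrictions for convex problems with general nonsmooth losses and local constraints. In the proposed method the master anchors its iterates, and each worker raises its own barrier weight in proportion to the distance it travels. The method keeps the optimal $O(1/K)$ last-iterate rate of anchored ADMM with exact subproblems. Apart from one back-substitution per iteration, \emph{every} worker $i$ needs only $O(\sqrt{\nu_i}\log K)$ derivative evaluations and factorizations in $K$ iterations, where $\nu_i$ is the parameter of its own barrier. This is the order of a single interior-point solve of its own subproblem. The other workers, the scaling of the data and the tuning parameters enter only inside the logarithm. For local problems made of small constraints, the factorization work falls to that of $O(\log K)$ Newton steps. Under an error bound, a restarted version converges linearly at the same order of local cost.
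\end{abstract}

\section{Introduction}
Many problems in statistical learning and control are spread over agents that keep their data and constraints to themselves. A hospital holds its own patient records, and a plant in a production network has its own operating limits. The agents must still agree on one model or one allocation, and they should do so by exchanging short messages with a coordinator.

Methods for such problems differ in how much they ask of an agent in each round. Gradient methods ask little, but their speed depends on the smoothness and scaling of the local problems. Decomposition methods such as ADMM \cite{boyd} ask each worker to solve an optimization problem. Their guarantees then hold however badly the local problems are conditioned. The price is a full optimization by each worker in each round, with all workers waiting for the slowest.

Krishnamoorthy and Kungurtsev \cite{kk} observed that a worker's successive subproblems form one parametric family. Their sensitivity-assisted ADMM (sADMM) follows the solution with a tangential predictor, which takes one linear solve, and it gave large savings in their experiments. Their analysis allows smooth nonconvex losses. It shows convergence to a neighborhood whose size is set by a corrector loop of unspecified length. For local constraints they assume linear independence of the active constraints and strict complementarity, and a change of active set calls for a quadratic program or a new exact solve. The basic question behind their method therefore remains, even for linear programs: \emph{how much must a worker compute over the whole run, if no convergence speed is to be lost?}

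\paragraph*{Related work}
Newton-type approximations of ADMM subproblems are analyzed in \cite{dqm,geni}. There the approximated term is smooth, and the guarantees involve its smoothness constants.

Interior-point decomposition \cite{ns,tnsd} handles general local constraints through self-concordant barriers with parameters $\nu_i$. It takes $O(\sqrt{\nu_1+\dots+\nu_N}\log(1/\epsilon))$ Newton steps on the master problem. In each step, all $N$ workers update their subproblems and supply a Hessian. The gradient-based variant \cite{tnd} exchanges only vectors, but solves barrier subproblems in every iteration. ADMM has also been used as the inner solver of a barrier method \cite{abip}. Pereira and Goulart \cite{pg} relate splitting steps to interior-point steps and give a test for reusing a factorization, without bounding the number of refactorizations. The closest amortized bound is due to Gatmiry and Mhammedi \cite{gm}. In online optimization over a set with a $\nu$-barrier, they invert the Hessian $\widetilde O(\sqrt{\nu K})$ times in $K$ rounds and evaluate the barrier gradient in every round.

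On the master's side, Halpern's anchoring \cite{halpern} gives a fixed-point residual of order $1/K$ \cite{ss}, which is optimal for nonexpansive maps \cite{pr}. It was applied to ADMM in \cite{kim,syzz}; see \cite{csyzz} for the failure of ordinary averaging to give this rate. These works count iterations and do not count the work inside the subproblems.

We take the anchor weights and the recursion for the increments from Sabach and Shtern \cite{ss}, restarts from \cite{pr,ly}, and partial updating from Karmarkar \cite{karmarkar}. Increasing the weight of constraints that move too much is an idea from weighted path following \cite{madry,ls}. We use it for a different purpose, which is to give every worker a separate budget.

\paragraph*{Main contribution}
We give an sADMM that exchanges one vector in each direction per worker and round, and prove the following for convex problems.
\begin{itemize}
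\item The last iterate has residual and Lagrangian gap $O(1/K)$, as with exact subproblems. Each worker $i$ refreshes its sensitivities $O(\sqrt{\nu_i}\log K)$ times in total, and otherwise does one back-substitution per round (Theorem~\ref{thm:main}). Up to logarithms, this saves a factor $K$ in factorizations over solving every subproblem by an interior-point method, and a factor $\sqrt N$ over interior-point decomposition with similar workers.
\item Under an error bound with constant $\kappa$, accuracy $\epsilon$ takes $O(\kappa\log(1/\epsilon))$ rounds and $O(\sqrt{\nu_i}\log(\kappa/\epsilon))$ refreshes (Theorem~\ref{thm:linear}).
\item If the local problem consists of small constraints, each enters the factorization anew only $O(\log K)$ times on average (Theorem~\ref{thm:partial}).
\end{itemize}
Active sets may change freely, and neither linear independence, strict complementarity nor a second-order condition is assumed. The key step is Lemma~\ref{lem:diss}. It shows that any growth in a worker's duality gap is paid for by the monotonicity term that the usual analysis of ADMM discards.

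\section{Problem formulation}
Consider the problem
\begin{equation}\label{eq:P}
F^*=\min_{w_1\in C_1,\dots,w_N\in C_N}\ \sum_{i=1}^N c_i\T w_i+g(A_1w_1,\dots,A_Nw_N).
\end{equation}
Worker $i$ knows $c_i$, $A_i$ and $C_i$. The master knows $g$ and can evaluate its proximal map. Symbols without a worker index are stacked, so that $A$ is block diagonal and $C=\prod_iC_i$.

\begin{remark}[Consensus learning]
Problem \eqref{eq:P} contains $\min_x h(x)+\sum_iJ_i(x)$ subject to $x\in X_i$ for all $i$, where $X_i$ is a convex body and $J_i$ is continuous and convex on it. Take for $C_i$ a truncated epigraph of $J_i$ over $X_i$, let $A_iw_i=x_i$, and let $g$ equal $h(x_1)$ if $x_1=\dots=x_N$ and $+\infty$ otherwise. The vector $w_i$ may also contain auxiliary variables, as in the conic forms of the hinge, absolute and logistic losses.
\end{remark}

\begin{assume}\label{asm}
\begin{enumerate}
\item The function $g$ is proper, closed and convex.
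\item Each $C_i$ is a compact convex set with nonempty interior and a self-concordant barrier $\phi_i$ of parameter $\nu_i\ge1$.
\item There is a KKT pair $(w^*,\lambda^*)$, that is, $-c-A\T\lambda^*\in N_C(w^*)$ and $\lambda^*\in\partial g(Aw^*)$, where $N_C$ is the normal cone.
\end{enumerate}
\end{assume}
Every convex body has such a barrier, and explicit ones are known for the usual conic constraints \cite{nn}. Assumption~\ref{asm} is in force throughout.

Fix any penalty $\rho>0$. Given a parameter $s$, the ADMM subproblems are
\begin{equation}\label{eq:sub}
\min_{w_i\in C_i}\ c_i\T w_i+\frac\rho2\|A_iw_i-s_i\|^2,\qquad i=1,\dots,N.
\end{equation}
We call any pair $(w,s)$ with $w\in C$ a \emph{state}, and attach to it the quantities
\begin{equation}\label{eq:state}
\begin{aligned}
x&=Aw, & \lambda&=\rho(x-s), & y&=-c-A\T\lambda,\\
z&=\operatorname{prox}_{g/\rho}(x+\lambda/\rho),\quad & r&=x-z, & t&=s-r=z-\lambda/\rho .
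\end{aligned}
\end{equation}
The state is \emph{exact} if $w$ solves \eqref{eq:sub}, or equivalently if $y\in N_C(w)$. Classical ADMM computes an exact state and sets $s\leftarrow t$ \cite{eb}. Its fixed points form the set
\[
\mathcal S=\{Aw^*-\lambda^*/\rho:\ (w^*,\lambda^*)\text{ is a KKT pair}\}.
\]
In every state $Aw-z=r$ and $\lambda+\rho r\in\partial g(z)$. Thus $r$ measures both the primal and the dual residual.

\section{Anchored sensitivity-assisted ADMM}\label{sec:method}
We first describe one worker and omit its index. For $H\succ0$, write $\|u\|_H=(u\T Hu)^{1/2}$ and $\|p\|_H^*=(p\T H^{-1}p)^{1/2}$. The subscript $w$ stands for $H=\nabla^2\phi(w)$. We use three standard facts \cite[Definition 4.2.2 and Theorems 4.1.5, 4.1.6, 4.2.7]{nesterov}, valid for $w\in\operatorname{int}C$.
\begin{enumerate}[(B1)]
\item $\|\nabla\phi(w)\|_w^*\le\sqrt\nu$.
\item If $\delta=\|w'-w\|_w<1$, then $w'\in\operatorname{int}C$ and
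$(1-\delta)^2\nabla^2\phi(w)\preceq\nabla^2\phi(w')\preceq(1-\delta)^{-2}\nabla^2\phi(w)$.
By integration,
\[
\|\nabla\phi(w')-\nabla\phi(w)-\nabla^2\phi(w)(w'-w)\|_w^*\le\delta^2/(1-\delta).
\]
\item If $\|p-\nabla\phi(w)\|_w^*\le\eta<1$, then $p\T(w'-w)\le\nu+(\eta+\sqrt\nu)\eta/(1-\eta)$ for all $w'\in C$.
\end{enumerate}

\begin{defn}[Centered worker]
A worker with state $(w,s)$ and barrier weight $\mu>0$ is centered if $w\in\operatorname{int}C$ and $\|y/\mu-\nabla\phi(w)\|_w^*\le1/10$.
\end{defn}
By (B3), a centered worker satisfies
\begin{equation}\label{eq:gap}
y\T(w'-w)\le2\nu\mu\qquad\text{for all }w'\in C,
\end{equation}
so $\nu\mu$ measures its duality gap.

The worker evaluates derivatives only at a \emph{refresh}. It then stores $\bar w=w$, $\bar\mu=\mu$ and $\bar p=y/\mu$, and chooses a symmetric matrix $H$ with
\begin{equation}\label{eq:H}
0.9\,\nabla^2\phi(\bar w)\preceq H\preceq1.1\,\nabla^2\phi(\bar w).
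\end{equation}
Until Section~\ref{sec:partial} one may take the exact Hessian. It also forms
\begin{equation}\label{eq:Me}
\mathcal M=\rho A\T A+\bar\mu H,\qquad e=4\big(\nabla\phi(\bar w)-\bar p\big)+\frac{\bar p}{20\sqrt\nu},
\end{equation}
and factorizes $\mathcal M$.

A \emph{call} to the worker consists of a parameter change $d$ and a rate $\alpha\in[0,1/2]$. As a pseudo-time $\tau$ runs from $0$ to $1$, the worker moves with $\dot s=d$ and $\dot w=u$, where
\begin{equation}\label{eq:pred}
\mathcal Mu=\rho A\T d+\bar\mu(\alpha\bar p-ve),\qquad v=\|u\|_H,\qquad
\dot\mu=\bar\mu\Big(\frac{v}{20\sqrt\nu}-\alpha\Big).
\end{equation}
The part $\rho\mathcal M^{-1}A\T d$ of $u$ is the tangential predictor of \cite{kk} for the barrier subproblem. The term with $\alpha$ lowers the barrier weight. The term $ve$ acts in proportion to the worker's own speed: the first part of $e$ removes the drift found at the last refresh, and the second raises the barrier weight. There is no corrector loop.

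Within a call, the velocities change only at refreshes, so \eqref{eq:pred} is integrated exactly by Algorithm~\ref{alg:worker}. A call takes one back-substitution with the stored factors, and at most three more for each refresh.

\begin{algorithm}[t]
\caption{Worker}\label{alg:worker}
\begin{algorithmic}[1]
\Procedure{Refresh}{}
\State $\bar w\gets w$, \ $\bar\mu\gets\mu$, \ $\bar p\gets y/\mu$, \ $\ell\gets0$, \ $\sigma\gets0$
\State form $H$, $\mathcal M$, $e$ by \eqref{eq:H} and \eqref{eq:Me}, and factorize $\mathcal M$
\State $u_p\gets\bar\mu\mathcal M^{-1}\bar p$, \ $u_e\gets\bar\mu\mathcal M^{-1}e$
\EndProcedure
\Procedure{Track}{$d,\alpha$}
\State $\tau\gets0$
\While{$\tau<1$}
\State $u_0\gets\rho\mathcal M^{-1}A\T d+\alpha u_p$ \Comment{Back-substitution}
\State solve $v=\|u_0-vu_e\|_H$ and set $u\gets u_0-vu_e$ \Comment{Scalar quadratic}
\State $h\gets$ the largest number in $[0,1-\tau]$ with $\max\{\ell+hv,\ \sigma+h\alpha\}\le1/20$
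\State $w\gets w+hu$, \ $s\gets s+hd$, \ $\mu\gets\mu+h\bar\mu\,(v/(20\sqrt\nu)-\alpha)$
\State $\ell\gets\ell+hv$, \ $\sigma\gets\sigma+h\alpha$, \ $\tau\gets\tau+h$
\State \textbf{if} $\max\{\ell,\sigma\}=1/20$ \textbf{then} \textsc{Refresh}
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

The complete method is Algorithm~\ref{alg:master}. The master pulls the ADMM update $t$ towards a fixed anchor $a$ with weight $2/k$. The counter $k$ starts at $8$ so that the rates $4/k$ are at most $1/2$. As usual for barrier methods, worker $i$ is given an approximate analytic center $w_i^0$, with $\|\nabla\phi_i(w_i^0)\|_{w_i^0}^*\le1/20$. The penalty $\rho$, the anchor $a$ and the initial tolerances $\varepsilon_i>0$ are arbitrary.

\begin{algorithm}[t]
\caption{Anchored sADMM}\label{alg:master}
\begin{algorithmic}[1]
\Require $\rho$, $a$, $\{\varepsilon_i\}$, $\{w_i^0\}$
\For{$i=1,\dots,N$ (in parallel)} \Comment{First subproblem}
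\State $w_i\gets w_i^0$, \ $s_i\gets a_i$, \ $\Omega_i\gets\max\{20\nu_i\|y_i\|_{w_i}^*,\ \varepsilon_i\}$, \ $\mu_i\gets\Omega_i/\nu_i$, \ \textsc{Refresh}
\State \textbf{while} $\nu_i\mu_i>\varepsilon_i$ \textbf{do} \textsc{Track}$(0,1/2)$
\EndFor
\For{$k=8,9,\dots$}
\State collect $x_i^k=A_iw_i^k$ and compute $\lambda^k,z^k,r^k,t^k$ by \eqref{eq:state}
\State $s^{k+1}\gets(1-\frac2k)t^k+\frac2ka$, \quad $d^k\gets s^{k+1}-s^k$ \Comment{Anchored update}
\For{$i=1,\dots,N$ (in parallel)}
\State \textbf{if} $\nu_i\mu_i^k>\varepsilon_i/k$ \textbf{then} \textsc{Track}$(d_i^k,4/k)$ \textbf{else} \textsc{Track}$(d_i^k,0)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence properties}\label{sec:conv}
The first three lemmas concern one worker, and they hold for arbitrary parameter changes. The next two concern the master. The constants in $O(\cdot)$ are absolute unless stated otherwise.

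\begin{lemma}\label{lem:center}
Suppose a worker is centered at its first refresh. Then every call is well defined and terminates, and the worker is centered at all times. Moreover,
\begin{equation}\label{eq:point}
\theta:=\bar\mu/\mu\in[0.99,1.06],\qquad u\T\dot y\ge\bar\mu\big(\tfrac12v^2-1.2\,\alpha\sqrt\nu\,v\big),
\end{equation}
and during a call $\mu$ stays above half of its value at the start of the call.
\end{lemma}
\begin{proof}
Suppose the worker is centered at some refresh, and consider the period until the next one, which may span several calls. By \eqref{eq:H},
$\|\cdot\|_{\bar w}\le1.06\|\cdot\|_H$ and $\|\cdot\|_H^*\le1.06\|\cdot\|_{\bar w}^*$. With (B1) this gives
\begin{equation}\label{eq:norms}
\|\bar p\|_H^*\le1.06(\sqrt\nu+0.1)\le1.2\sqrt\nu,\qquad \|e\|_H^*\le1.06\cdot0.4+0.06\le\tfrac12 .
\end{equation}
Since $\bar\mu\|u_e\|_H^2\le u_e\T\mathcal Mu_e=\bar\mu e\T u_e$, we have $\|u_e\|_H\le1/2$. Hence $v\mapsto\|u_0-vu_e\|_H$ is a contraction, and \eqref{eq:pred} has a unique solution. From \eqref{eq:state} and \eqref{eq:pred},
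\begin{equation}\label{eq:ydot}
\dot y=\rho A\T(d-Au)=\bar\mu(Hu+ve-\alpha\bar p).
\end{equation}
Together with \eqref{eq:norms}, this proves the second part of \eqref{eq:point}. The first follows from $\mu/\bar\mu=1+\ell/(20\sqrt\nu)-\sigma\in[0.95,1.0025]$.

Put $\delta=\|w-\bar w\|_{\bar w}$, so that $\delta\le1.06\,\ell\le0.053$ and $w\in\operatorname{int}C$. Integrating \eqref{eq:ydot} from the refresh gives
\[
y=\mu\bar p+\bar\mu\big(H(w-\bar w)+4\ell(\nabla\phi(\bar w)-\bar p)\big).
\]
With $\bar H=\nabla^2\phi(\bar w)$, it follows that
\begin{align*}
y/\mu-\nabla\phi(w)={}&(1-4\theta\ell)\big(\bar p-\nabla\phi(\bar w)\big)+(\theta H-\bar H)(w-\bar w)\\
&-\big[\nabla\phi(w)-\nabla\phi(\bar w)-\bar H(w-\bar w)\big].
\end{align*}
We have $0.83\bar H\preceq\theta H\preceq1.17\bar H$ and $\delta/(1-\delta)\le0.06$. Also $4\theta\ell\le1$ and $0.4\,\theta\ell\ge0.33\,\delta$. By (B2),
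\[
\|y/\mu-\nabla\phi(w)\|_{\bar w}^*\le0.1-0.4\,\theta\ell+0.17\,\delta+0.06\,\delta\le0.1(1-\delta).
\]
Passing to the dual norm at $w$ costs at most a factor $1/(1-\delta)$. So the worker is centered up to and including the next refresh, and induction applies.

Finally, $\frac{d}{d\tau}\log\mu\ge-1.06\,\alpha\ge-0.53>-\log2$, which gives the lower bound on $\mu$. By \eqref{eq:ydot}, $u\T\dot y\le\rho\|d\|^2/4$. Thus \eqref{eq:point} bounds $v$ during the call, and only finitely many refreshes occur in it.
\end{proof}

\begin{lemma}\label{lem:diss}
Let a call take $(w,y,\mu)$ to $(w^+,y^+,\mu^+)$. Put $m=(w^+-w)\T(y^+-y)$ and $E=\int_0^1\bar\mu v^2\,d\tau$, and let $0<\alpha\le1/2$.
\begin{enumerate}[(a)]
\item If the call has rate $\alpha$, then $m\ge\frac16E+16\alpha\nu\big(\mu^+-(1-\frac\alpha2)\mu\big)$.
\item If the call has rate $0$, the same holds with $9\alpha^2\nu\mu$ subtracted from the right side.
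\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta x=A(w^+-w)=\int_0^1Au\,d\tau$. By \eqref{eq:ydot} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
m=\rho\big(\Delta x\T d-\|\Delta x\|^2\big)\ge\rho\int_0^1\big((Au)\T d-\|Au\|^2\big)d\tau=\int_0^1u\T\dot y\,d\tau .
\end{equation}
Write $\zeta=\alpha\sqrt\nu$.

(a) By \eqref{eq:pred}, $16\alpha\nu\dot\mu=\bar\mu(0.8\,\zeta v-16\zeta^2)$. With \eqref{eq:point},
\[
u\T\dot y-16\alpha\nu\dot\mu\ge\bar\mu\big(\tfrac12v^2-2\zeta v+16\zeta^2\big)\ge\bar\mu\big(\tfrac16v^2+13\zeta^2\big).
\]
Let $P=\int_0^1\bar\mu\,d\tau$. Integrating gives $m\ge\frac16E+16\alpha\nu(\mu^+-\mu)+13\alpha^2\nu P$. Throughout the call the weight is at least $\mu-\alpha P$. Hence $P\ge0.99(\mu-P/2)$, which implies $13P\ge8\mu$ and proves (a).

(b) Now the weight is nondecreasing, so $\bar\mu\le1.06\mu^+$, and
\[
u\T\dot y-20\alpha\nu\dot\mu\ge\bar\mu\big(\tfrac12v^2-\zeta v\big)\ge\bar\mu\big(\tfrac16v^2-\tfrac34\zeta^2\big)\ge\tfrac16\bar\mu v^2-\alpha^2\nu\mu^+ .
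\]
Therefore
\[
m\ge\tfrac16E+(20-\alpha)\alpha\nu(\mu^+-\mu)-\alpha^2\nu\mu\ge\tfrac16E+16\alpha\nu(\mu^+-\mu)-\alpha^2\nu\mu,
\]
which is the claim.
\end{proof}

The weight grows exponentially with the distance travelled. An upper bound on the weight is therefore an upper bound on the work.

\begin{lemma}\label{lem:count}
Consider all calls to a worker from its first refresh up to some time. Let $\Sigma$ be the sum of their rates, let $\mu_{\rm first}$ and $\mu_{\rm last}$ be the initial and final weights, and put
\[
W=\Sigma+\max\{0,\log(\mu_{\rm last}/\mu_{\rm first})\}.
\]
Then the total length $\mathcal L=\sum\int_0^1v\,d\tau$ is at most $22\sqrt\nu\,W$. There are at most $460\sqrt\nu\,W$ further refreshes, and the total variation of $\log\mu$ is at most $3W$.
\end{lemma}
\begin{proof}
We have $\frac d{d\tau}\log\mu=\theta\,(v/(20\sqrt\nu)-\alpha)$, so \eqref{eq:point} gives
\[
\log(\mu_{\rm last}/\mu_{\rm first})\ge0.99\,\mathcal L/(20\sqrt\nu)-1.06\,\Sigma .
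\]
This bounds $\mathcal L$. Each refresh uses up $1/20$ of length or of rate, so there are at most $20(\mathcal L+\Sigma)$ of them. The variation of $\log\mu$ is at most $1.06(\mathcal L/(20\sqrt\nu)+\Sigma)$.
\end{proof}

We now return to stacked variables. Dividing $c,g,\lambda,y,\mu_i,\varepsilon_i$ by $\rho$ leaves the iterates $w$ and $s$ unchanged. We therefore take $\rho=1$ in the next two lemmas and in the proofs of Theorems~\ref{thm:main} and~\ref{thm:linear}. Put
\[
\varepsilon=\sum_i\varepsilon_i,\qquad G^k=\sum_i\nu_i\mu_i^k .
\]

\begin{lemma}[cf.\ \cite{eb}]\label{lem:two}
Let $\Delta$ denote the difference between any two states. Then
\begin{equation}\label{eq:two}
\Delta r\T\Delta s\ge\|\Delta r\|^2+\Delta w\T\Delta y,\qquad
\|\Delta t\|^2\le\|\Delta s\|^2-\|\Delta r\|^2-2\Delta w\T\Delta y .
\end{equation}
If both states are exact, then $\Delta w\T\Delta y\ge0$. If one is exact and the other is $(w^k,s^k)$, then $\Delta w\T\Delta y\ge-2G^k$. In particular, for $s^*\in\mathcal S$,
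\begin{equation}\label{eq:fejer}
\|t^k-s^*\|^2+\|r^k\|^2\le\|s^k-s^*\|^2+4G^k .
\end{equation}
\end{lemma}
\begin{proof}
Since $\lambda+r\in\partial g(x-r)$ and $s=x-\lambda$, monotonicity of $\partial g$ gives
\[
0\le(\Delta x-\Delta r)\T(\Delta\lambda+\Delta r)=\Delta x\T\Delta\lambda+\Delta r\T\Delta s-\|\Delta r\|^2 .
\]
Here $\Delta x\T\Delta\lambda=-\Delta w\T\Delta y$. This proves the first inequality, and the second follows from $t=s-r$. The bounds on $\Delta w\T\Delta y$ follow from the definition of the normal cone and from \eqref{eq:gap}. The latter applies by Lemma~\ref{lem:center}, because the choice of $\Omega_i$ makes every worker centered at its first refresh. A point $s^*\in\mathcal S$ belongs to an exact state with $r=0$ and $t=s^*$, which gives \eqref{eq:fejer}.
\end{proof}

Define the potential
\[
V^k=k^2\|d^k\|^2+128(k-2)G^k,
\]
and let $E^k$ be the sum of the workers' quantities $E$ for the calls in iteration $k$.

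\begin{lemma}[cf.\ \cite{ss}]\label{lem:phase}
Suppose the main loop starts at a counter $k_0\ge8$ with $s^{k_0}=a$. Let $s^*\in\mathcal S$ and $R$ satisfy
\begin{equation}\label{eq:start}
\|a-s^*\|\le R,\qquad8\varepsilon\le R^2,\qquad(k_0-2)^2\|r^{k_0}\|^2+128(k_0-2)G^{k_0}\le128R^2 .
\end{equation}
Then for all $k\ge k_0$,
\begin{equation}\label{eq:bounds}
\|s^k-s^*\|^2\le3R^2,\quad\|t^k-s^*\|\le2R,\quad G^k\le\frac{R^2}{k-2},\quad\|r^k\|\le\frac{18R}k,
\end{equation}
and
\begin{equation}\label{eq:V}
V^{k+1}+\frac{k(k-1)}3E^k\le\Big(1-\frac1k\Big)V^k+\frac{72R^2}k .
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that $V^k\le128R^2$ and $\|s^k-s^*\|^2\le3R^2$. The anchored update reads
\begin{equation}\label{eq:d}
kd^k=-kr^k+2(a-t^k).
\end{equation}
At $k_0$ we have $a-t^{k_0}=r^{k_0}$, so both claims follow from \eqref{eq:start}.

Assume them at $k$. Then $G^k\le R^2/(k-2)\le R^2/6$, and \eqref{eq:fejer} gives $\|t^k-s^*\|\le2R$. Hence $\|t^k-a\|\le3R$, and \eqref{eq:d} gives $k\|r^k\|\le(\sqrt{128}+6)R\le18R$. This is \eqref{eq:bounds}. By convexity of the squared norm and \eqref{eq:fejer},
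\[
\|s^{k+1}-s^*\|^2\le\frac{k-2}k\Big(3R^2+\frac{4R^2}{k-2}\Big)+\frac2kR^2=3R^2 .
\]

Subtracting two consecutive anchored updates gives the convex combination
\[
(k+1)d^{k+1}=\Big(1-\frac1k\Big)\,k(t^{k+1}-t^k)+\frac1k\,2(t^k-a).
\]
With $m^k=(w^{k+1}-w^k)\T(y^{k+1}-y^k)$, convexity and \eqref{eq:two} yield
\begin{equation}\label{eq:incr}
(k+1)^2\|d^{k+1}\|^2+2k(k-1)m^k\le\Big(1-\frac1k\Big)k^2\|d^k\|^2+\frac{36R^2}k .
\end{equation}
Now sum Lemma~\ref{lem:diss} over the workers with $\alpha=4/k$. A worker called with rate $0$ has $\nu_i\mu_i^k\le\varepsilon_i/k$, so
\[
m^k\ge\frac{E^k}6+\frac{64}k\Big(G^{k+1}-\frac{k-2}kG^k\Big)-\frac{144\,\varepsilon}{k^3}.
\]
Multiplying by $2k(k-1)$ and using $288\,\varepsilon\le36R^2$, we obtain
\[
2k(k-1)m^k\ge\frac{k(k-1)}3E^k+128(k-1)G^{k+1}-\Big(1-\frac1k\Big)128(k-2)G^k-\frac{36R^2}k .
\]
Substituting in \eqref{eq:incr} proves \eqref{eq:V}, and hence $V^{k+1}\le128R^2$.
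\end{proof}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:master} with any $\rho>0$, any anchor $a$ and any $\varepsilon_i>0$ until the counter equals $K\ge8$. Let $s^*=Aw^*-\lambda^*/\rho$ for a KKT pair $(w^*,\lambda^*)$, and put
\[
R^2=\|a-s^*\|^2+\frac{8\varepsilon}\rho,\qquad\Lambda_i=\log\frac{K(\rho R^2+\Omega_i)}{\varepsilon_i}.
\]
\begin{enumerate}[(a)]
\item \emph{Rate.} We have $w^K\in\operatorname{int}C$, and
\[
\|Aw^K-z^K\|\le\frac{18R}K,\qquad
0\le c\T w^K+g(z^K)+\lambda^{*\mathsf T}(Aw^K-z^K)-F^*\le\frac{39\rho R^2}K .
\]
\item \emph{Work of each worker.} Including the first subproblem, worker $i$ performs $O(\sqrt{\nu_i}\,\Lambda_i)$ refreshes and at most $K+O(\sqrt{\nu_i}\,\Lambda_i)$ back-substitutions.
\item \emph{Synchronous time.} Charge each iteration of the main loop the largest number of linear solves made in it by any worker. With $Q=\max_i\nu_i/\varepsilon_i$, the total charge is $O\big(K+\sqrt{\rho R^2Q}\,\log K\big)$.
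\end{enumerate}
\end{theorem}
\begin{proof}
In a call with $d=0$, the equality in \eqref{eq:jensen} gives $m\le0$. By Lemma~\ref{lem:diss}(a), each call \textsc{Track}$(0,1/2)$ therefore multiplies $\mu_i$ by at most $3/4$. So the first subproblem takes at most $1+4\log(\Omega_i/\varepsilon_i)$ calls, and $G^8\le\varepsilon$. By \eqref{eq:fejer},
\[
36\|r^8\|^2+768\,G^8\le36\|a-s^*\|^2+912\,\varepsilon\le128R^2 .
\]
Thus Lemma~\ref{lem:phase} applies with $k_0=8$.

(a) The residual bound is in \eqref{eq:bounds}. The lower bound on the Lagrangian gap follows from the KKT conditions. For the upper bound, omit the index $K$ and let $x^*=Aw^*$. By \eqref{eq:gap} and the subgradient inequality,
\[
c\T(w-w^*)\le2G-\lambda\T(x-x^*),\qquad g(z)-g(x^*)\le(\lambda+r)\T(z-x^*).
\]
Adding these inequalities and the term $\lambda^{*\mathsf T}r$ bounds the gap by
\[
2G+r\T(t-s^*)\le\frac{2R^2}{K-2}+\frac{36R^2}K\le\frac{39R^2}K .
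\]

(b) For worker $i$, the rates sum to at most $1+2\log(\Omega_i/\varepsilon_i)+4\log K$. Its first weight is at least $\varepsilon_i/\nu_i$, and its last is at most $G^K/\nu_i\le R^2/\nu_i$. Hence $W=O(\Lambda_i)$ in Lemma~\ref{lem:count}, which proves both counts.

(c) We claim that $\nu_i\mu_i\ge\varepsilon_i/(2k)$ throughout the call in iteration $k$. By Lemma~\ref{lem:center}, the first subproblem ends with $\nu_i\mu_i\ge\varepsilon_i/2$. A later call with positive rate starts above $\varepsilon_i/k$ and loses at most half, and a call with rate $0$ does not lower the weight. The claim follows by induction, and it gives $\bar\mu_i\ge1/(3kQ)$.

Let $L^k$ be the largest length $\int_0^1v\,d\tau$ among the calls of iteration $k$. Then $(L^k)^2\le3kQE^k$. Summing \eqref{eq:V} gives $\sum_{k<K}k(k-1)E^k=O(R^2\log K)$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=8}^{K-1}L^k\le\Big(\sum_{k=8}^{K-1}\frac1{k-1}\Big)^{1/2}\Big(3Q\sum_{k=8}^{K-1}k(k-1)E^k\Big)^{1/2}=O\big(\sqrt{R^2Q}\,\log K\big).
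\]
A call in iteration $k$ contains at most $1+20(L^k+4/k)$ refreshes. Summing over $k$ proves (c).
\end{proof}

\begin{remark}
The number $\Omega_i$ is at most $\varepsilon_i$ plus $20\nu_i$ times the range of the first subproblem's objective over $C_i$, by convexity and (B2). Thus (b) has the form of the classical bound for one short-step interior-point solve \cite{nn}, and it needs no tuning. Part (c) concerns the waiting for the slowest worker that motivated \cite{kk}. Let $\nu=\sum_i\nu_i$ and $\varepsilon_i=\varepsilon\nu_i/\nu$, with $\varepsilon$ of the order of $\rho\|a-s^*\|^2$. Then the synchronous time is $O(K+\sqrt\nu\log K)$ linear solves.
\end{remark}

\section{Implementation aspects}
\subsection{Restarts and linear convergence}
Let $\mathsf r(s)$ be the residual of an exact state with parameter $s$. By Lemma~\ref{lem:two}, the map $\mathsf r$ is well defined, monotone and nonexpansive. Its set of zeros is $\mathcal S$. With $a$ and $R$ as in Theorem~\ref{thm:main}, suppose that for some known $\kappa\ge1$,
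\begin{equation}\label{eq:eb}
\dist(s,\mathcal S)\le\kappa\|\mathsf r(s)\|\qquad\text{whenever }\|s-a\|\le6R .
\end{equation}
Such a constant exists, for example, when $C$ is a polytope and $g$ is piecewise linear-quadratic, since $\mathsf r$ is then piecewise affine \cite{robinson}. It is a property of exact ADMM and does not involve the barriers.

Put $K_0=\lceil30\kappa\rceil$. Whenever the counter reaches $6K_0$, \emph{restart}: replace the anchor by the current $s$, reset the counter to $K_0$, and divide every $\varepsilon_i$ by $4$. The workers keep their states, weights and factorizations.

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:eb}. The $J$th restart occurs within $6K_0J$ iterations, and at that time
\[
\dist(s,\mathcal S)\le2^{-J}R,\qquad\|r\|\le2^{-J}R,\qquad\sum_i\nu_i\mu_i\le4^{-J}\rho R^2 .
\]
By then worker $i$, with initial tolerance $\varepsilon_i$, has performed
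\[
O\Big(\sqrt{\nu_i}\,\Big(J+\log\frac{2\kappa(\rho R^2+\Omega_i)}{\varepsilon_i}\Big)\Big)
\]
refreshes.
\end{theorem}
\begin{proof}
Let $a_j$ be the anchor after $j$ restarts and let $R_j=2^{-j}R$. We show by induction that \eqref{eq:start} holds at the start of phase $j$, with $R_j$ and some $s_j^*\in\mathcal S$. For $j=0$ this was shown in Theorem~\ref{thm:main}. At the end of phase $j$, Lemma~\ref{lem:phase} gives
\[
\|r\|\le\frac{3R_j}{K_0},\qquad G\le\frac{R_j^2}{6K_0-2},\qquad\|s-s_j^*\|\le\sqrt3R_j .
\]
The first two bounds give $\|r\|\le R_{j+1}$, $G\le R_{j+1}^2$ and
\[
(K_0-2)^2\|r\|^2+128(K_0-2)G\le\big(9+\tfrac{128}6\big)R_j^2\le128R_{j+1}^2 .
\]
The condition on $\varepsilon$ is preserved by the restart rule. It remains to bound $\dist(s,\mathcal S)$.

Since $\mathsf r$ is continuous and monotone, Minty's theorem gives a point $s'$ with $s'+\kappa r'=s$, where $r'=\mathsf r(s')$. Moreover $\|s'-s_j^*\|\le\|s-s_j^*\|$. So $s'$ and $a_{j+1}=s$ both lie within $3R_j$ of $a_j$, and hence within $6R$ of $a_0$. Lemma~\ref{lem:two} gives $\kappa(r-r')\T r'\ge-2G$, which implies $\|r'\|\le\|r\|+\sqrt{2G/\kappa}$. By \eqref{eq:eb} at $s'$,
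\[
\dist(s,\mathcal S)\le2\kappa\|r'\|\le2\kappa\|r\|+2\sqrt{2\kappa G}\le\big(0.2+2\sqrt{2/178}\big)R_j\le R_{j+1}.
\]
This completes the induction.

The rates sum to at most $4\log(6K_0)$ in the first phase and to at most $20$ in each later one. The count now follows from Lemma~\ref{lem:count}, as in Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Many small constraints}\label{sec:partial}
In learning and control problems, a worker's barrier is usually a sum
\begin{equation}\label{eq:sum}
\phi(w)=\sum_{j=1}^M\psi_j(\xi_j),\qquad\xi_j=B_jw+b_j,
\end{equation}
with a few terms per data point or constraint. Suppose that each $\psi_j$ is a nondegenerate self-concordant barrier whose dimension and parameter are at most $q$, and take $\nu\le qM$. We can then use the freedom in \eqref{eq:H} for partial updating \cite{karmarkar}.

The worker stores reference values $\hat\xi_j$ and $\hat\mu$, initially the current ones. At a refresh it resets $\hat\xi_j$ to $\xi_j$ only if $\|\xi_j-\hat\xi_j\|_{\hat\xi_j}>0.01$, in the local norm of $\psi_j$. It resets $\hat\mu$ to $\mu$ only if $|\log(\mu/\hat\mu)|>0.01$. It then uses
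\[
H=\frac{\hat\mu}{\bar\mu}\sum_jB_j\T\nabla^2\psi_j(\hat\xi_j)B_j .
\]

\begin{theorem}\label{thm:partial}
With this rule Theorems~\ref{thm:main} and~\ref{thm:linear} remain valid. In the setting of Theorem~\ref{thm:main}, a worker $i$ with barrier \eqref{eq:sum} needs $O(\Lambda_i)$ factorizations and $O(M\Lambda_i)$ rank-one modifications of them, with constants depending only on $q$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:H} follows from (B2) for the $\psi_j$. The matrix $\mathcal M$ depends only on $\hat\mu$ and the $\hat\xi_j$. It is factorized anew when $\hat\mu$ is reset. This happens $O(\Lambda_i)$ times, by the bound on the variation of $\log\mu$ in Lemma~\ref{lem:count}.

A reset of $\hat\xi_j$ changes $\mathcal M$ by a matrix of rank at most $q$. Before each such reset, the curve $\xi_j$ has left the ellipsoid of radius $0.01$ around $\hat\xi_j$. By (B2), it has then covered a length $\int\|\dot\xi_j\|_{\xi_j}d\tau\ge0.0099$ since the previous reset. On the other hand,
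\[
\sum_j\|\dot\xi_j\|_{\xi_j}\le\sqrt M\,\|u\|_w\le1.2\sqrt M\,v .
\]
So there are $O(\sqrt M\mathcal L)=O(\sqrt{M\nu_i}\,\Lambda_i)=O(M\Lambda_i)$ resets.
\end{proof}

In dense arithmetic, $M$ rank-one modifications cost the same order as assembling the Hessian of \eqref{eq:sum} once. The assembly and factorization work of the whole run is therefore that of $O(\Lambda_i)$ Newton steps, with no factor $\sqrt{\nu_i}$.

\subsection{Sharing problems and equilibria}
The optimal sharing problem is the case where $g$ is the indicator of $\{\sum_ix_i=0\}$, so it is already covered. Furthermore, only the bound on the Lagrangian gap uses that $\partial g$ is a subdifferential. One may replace $\partial g$ by any maximal monotone operator, and the proximal map by its resolvent. All other conclusions of Theorems~\ref{thm:main}--\ref{thm:partial} then hold with the same proofs. They apply, for instance, to monotone games in which each player has private conic constraints.

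\section{Examples}
The following two examples are analytic. They show the role of the anchor and the sharpness of the count.

\subsection{Classical ADMM: many active-set changes}
Let $N=1$, $\rho=1$, $C=\{w\in\mathbb R^2:|w_1|\le w_2\le1\}$, $Aw=(w_1,0)$ and $c=(0,\gamma)$ with $\gamma\ge0$. Let $g$ be the indicator of the line through the origin at angle $\omega=\pi/n$, where $n\ge4$. Then $0\in\mathcal S$. Identify $\mathbb R^2$ with $\mathbb C$ and start classical ADMM at $s=1/2$.

For $\gamma=0$ and $|s|\le1$, an exact state has $x=(s+\bar s)/2$ and $z=(\bar s+e^{2\mathrm i\omega}s)/2$. Hence $t=\cos(\omega)e^{\mathrm i\omega}s$. After $jn$ iterations,
\[
w_1=\tfrac12(-1)^j\cos^{jn}\omega,\qquad|w_1|\ge\tfrac12e^{-\pi^2}\qquad(0\le j\le n).
\]
For $\gamma>0$ the subproblem soft-thresholds $w_1$ and sets $w_2=|w_1|$. The values of $w_1$ depend continuously on $\gamma$. So for small $\gamma>0$, the solution switches between the faces $w_2=w_1$ and $w_2=-w_1$ at least $\sqrt K$ times in $K=n^2$ iterations.

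Re-solving at each change of active set therefore takes at least $\sqrt K$ exact solves. Barrier sensitivities do not avoid this. By (B2), any barrier for $C$ satisfies $\|u\|_w\ge|u_1|$, so an interior curve that follows these iterates to a small fixed accuracy has length $\Omega(\sqrt K)$. A uniform logarithmic bound on the length thus requires a change to the master's iteration.

\subsection{A cube: the count is sharp for short steps}
Let $C=[0,1]^n$ with the logarithmic barrier, so that $\nu=2n$, and minimize $c\T w=\frac1n\sum_jw_j$ with $g=0$. If $c\T w\le\epsilon$, then $\phi(w)\ge n\log(1/\epsilon)$ by the inequality of arithmetic and geometric means. At the center, $\phi=n\log4$. By (B1), any curve from the center to such a point has length at least $\frac12\sqrt\nu\log(1/(4\epsilon))$ in the local norms; this argument is due to Nesterov and Todd \cite{nt}. A worker that covers bounded length between refreshes therefore needs $\Omega(\sqrt\nu\log K)$ refreshes to reach accuracy $O(1/K)$.

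\section{Conclusion}
This paper bounded the total work of following the ADMM subproblems by parametric sensitivities. For convex problems, an anchored master and a local rule for the barrier weights preserve the rate of ADMM with exact subproblems. Each worker pays one back-substitution per round and, over the whole run, the order of one interior-point solve of its own subproblem.

The results assume exact arithmetic. The constants were chosen to keep the proofs short, and the method has not been tested numerically. The proofs also rely on monotonicity, so they do not cover the nonconvex network models of \cite{kk}. It remains open whether a comparable bound holds near degenerate local minimizers of nonconvex problems, or when only some workers respond in each round.

\end{document}
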